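\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}

\title{Almost global intrinsic encirclement control by a differential game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Xu, Li, Wahlberg and Hu proposed a differential game between a chasing group and a fleeing group whose Nash trajectories converge locally to two concentric regular polygons, under a state-dependent bound on the fleeing gain. We show that their feedback has other attractors when the number of chasers is odd and at least seven. We then redesign the graphs and edge weights so that convergence holds from almost every initial state. The result covers all groups of at least three players in the plane, with at most four neighbors per player, and concentric Platonic solids in space. The feedback is memoryless and contains no target distance or angle. The chasers need a sufficient repulsion gain, and the fleeing gain must lie below a threshold that is independent of the state. The inverse-square fleeing force is allowed once it is smoothed near its singularity. The threshold is not explicit in general, but for a linear fleeing force we obtain a sharp condition for convergence. From almost every state, the strategies are a Nash equilibrium against deviations that preserve convergence. Near the target, they are one against all deviations.
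\end{abstract}

\section{Introduction}\label{sec1}

In encirclement control, a team of agents has to surround one or several targets and spread evenly around them. The task becomes a game when the targets form a second team, which runs away and may try to surround its pursuers in turn.

A controller is called intrinsic if the pattern is not supplied as a reference, but results from the interaction graph and the forces along its edges. This viewpoint was introduced for reduced attitudes in \cite{song} and combined with differential games in \cite{lihu}. Zhou, Xu, Li, Wahlberg and Hu \cite{zhou} applied it to two opposing groups in the plane. Their main result \cite[Theorem~2]{zhou} gives Nash strategies under which two concentric regular polygons are locally asymptotically stable. It requires the fleeing gain $\beta_1$ to lie below a state-dependent bound $\beta_1^*(x)$. When the number $m$ of chasers is divisible by four, each chaser has $1+m/2$ neighbors.

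Global or almost global convergence is available when the shape is written into the controller. Martinez and Zelazo \cite{martinez} obtain a regular $N$-gon by using the rotation through $2\pi/N$ as an edge weight. Zhao, Wu and Garc\'ia de Marina \cite{zhao} and Bautista Villar et al.\ \cite{bautista} stabilize general planar shapes on trees. They use prescribed distances and angles, a common sense of rotation, and scalars exchanged between neighbors. These designs concern a single cooperating team and are not intrinsic. Without shape data, a sparse graph may support several stable patterns, as happens for ring-coupled particles \cite{jeanne}. The cohesion law of the fleeing group in \cite{zhou} is a $\beta$-polygon flow of Glickenstein and Liang \cite{gl}, who proved that regular polygons with at least five vertices are locally stable for these flows after rescaling.

Our analysis draws on two further sources. Equilibrium stresses, and the exclusion of affine deformations by a condition on the edge directions, come from rigidity theory \cite{connelly}. Testing a Hessian along directions built from the optimal solution is a standard idea in low-rank optimization \cite{ge}, where spectral conditions for the absence of spurious minima are known for other objectives \cite{endor}. We need a criterion for a cubic edge energy in the physical dimension of the formation, and we prove one here.

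This paper makes three contributions. First, we construct a game with the dynamics, cost form and information structure of \cite{zhou} whose Nash trajectories reach the target from almost every initial state (Theorem~\ref{thm:main}). The chasers' repulsion gain must exceed an explicit bound, and $\beta_1$ must lie below a constant independent of the state. In the plane the graphs have degree at most four, and the same construction gives concentric Platonic solids in space. We keep the chasing force of \cite{zhou}, and we may keep its fleeing force outside any prescribed small ball. The interactions inside the groups are changed, and Proposition~\ref{prop:spurious} shows that some change is necessary. Second, for a linear fleeing force we give necessary and sufficient gain conditions for almost global convergence, with one extra gain restriction for three special patterns (Corollary~\ref{cor:linear}). Third, we give a spectral gap condition, valid on any connected graph and in any dimension, under which every undesired critical point of a cubic edge energy has a direction of negative curvature (Theorem~\ref{thm:landscape}).

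Section~\ref{sec2} states the problem. Section~\ref{sec3} studies the critical points of the energies and designs the graphs. The game is solved in Section~\ref{sec4}. Section~\ref{sec5} gives examples, and Section~\ref{sec6} concludes.

\textit{Notations:} $|\cdot|$ is the Euclidean norm on $\R^d$, and $\|\cdot\|$ is the Euclidean norm on configurations $\xi=(\xi_1,\dots,\xi_N)\in(\R^d)^N$. A dot denotes either inner product. For $M\in\R^{d\times d}$ we write $M\xi=(M\xi_1,\dots,M\xi_N)$, and $O(d)\xi$ is the orbit of $\xi$ under the orthogonal group. The configurations with $\sum_i\xi_i=0$ form the space $\cX$, and $\Pi$ is the orthogonal projection onto it. For an arbitrarily oriented edge $e=\{i,k\}$ we put $\xi_e=\xi_i-\xi_k$.

\section{Problem formulation}\label{sec2}

An active group of $m$ players and a passive group of $n$ players move in $\R^d$ according to
\[
\dot x_i^a=u_i^a,\quad i=1,\dots,m,\qquad \dot x_j^p=u_j^p,\quad j=1,\dots,n.
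\]
Either $d=2$ and $m,n\ge3$, or $d=3$ and $m,n\in\{4,6,8,12,20\}$. The full state is $x$, and the centroids of the groups are $x_c^a$ and $x_c^p$. Each group has an undirected graph. A player may use the relative positions of its neighbors and of the members of the other group. Of the latter, our strategies need only the centroid.

The index $l$ runs over all $m+n$ players. Player $l$ minimizes
\begin{equation}\label{cost}
J_l=\liminf_{T\to\infty}\frac12\int_0^T\big(q_l(x)+|u_l|^2\big)\,dt .
\end{equation}

For a group of $N$ players, let $v=(v_1,\dots,v_N)$ list the vertices of a regular polygon ($d=2$) or a Platonic solid ($d=3$) inscribed in the unit sphere. Write $v^a$ and $v^p$ for the two patterns. The target manifold with radii $r_a,r_p>0$ is
\[
\cM=\big\{x:\ x_i^a=x_c+r_aQ_av_i^a,\ \ x_j^p=x_c+r_pQ_pv_j^p,\ \ x_c\in\R^d,\ Q_a,Q_p\in O(d)\big\}.
\]

\begin{remark}
The manifold in \cite{zhou} is written with one rotation common to both groups. However, both there and here, each group senses the other only through its centroid. Rotating one group about the common center therefore produces new equilibria, and an attracting manifold must allow independent rotations.
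\end{remark}

\begin{definition}
Fix a feedback profile $u^*$ and an initial state. A \emph{deviation} of player $l$ is a locally square-integrable input $u_l$ for which the solution exists on $[0,\infty)$ when the other players keep their feedbacks. It is \emph{convergent} if $\dist(x(t),\cM)\to0$. The profile is a \emph{Nash equilibrium against a class of deviations} if no deviation in that class lowers the cost of the player who makes it.
\end{definition}

\begin{problem}
Design the graphs and the running costs $q_l$ so that the game has intrinsic Nash strategies under which $\cM$ is locally exponentially stable and attracts Lebesgue almost every initial state.
\end{problem}

Some exceptional states are unavoidable. If a static feedback is defined everywhere and respects translations and rotations, then every state in which all players coincide is an equilibrium.

\section{Symmetry and critical points}\label{sec3}

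The closed loop will split into two gradient flows, one for each group. This section studies their energies.

\subsection{Properties of invariant energies}

A critical point is called \emph{second-order} if the Hessian there is positive semi-definite.

\begin{definition}
Let $\Phi$ be a coercive, semialgebraic, $O(d)$-invariant $C^2$ function on $\cX$ or on $(\R^d)^N$. We call $\Phi$ \emph{benign with orbit} $\cO=O(d)\xi^*$ if its second-order critical points are exactly the points of $\cO$, and at these points the kernel of the Hessian is the tangent space of $\cO$.
\end{definition}

In particular, $\cO$ is then the set of global minimizers.

\begin{lemma}\label{lem:flow}
Let $\Phi$ be benign with orbit $\cO$. All solutions of $\dot\xi=-\nabla\Phi(\xi)$ exist for $t\ge0$, and $\cO$ is locally exponentially stable. Its basin is open and has a null complement. Every solution in the basin converges exponentially to a point of $\cO$.
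\end{lemma}

\begin{proof}
Coercivity keeps solutions bounded. Normalize $\min\Phi=0$. Taylor expansion at the nearest point of $\cO$ shows that $\Phi$, $\|\nabla\Phi\|^2$ and $\dist(\cdot,\cO)^2$ are comparable near $\cO$. Since $\dot\Phi=-\|\nabla\Phi\|^2$, all three decay exponentially on a small sublevel set. This gives local exponential stability, convergence to a point, and openness of the basin.

We now use two published results. A bounded trajectory of the gradient flow of a $C^1$ semialgebraic function has finite length \cite{kurdyka}. If a $C^1$ self-map of Euclidean space has an everywhere invertible derivative, then the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set \cite{lee}.

By the first result, every solution converges to a critical point. The second applies to the time-one map, whose derivative at a critical point is $\exp(-\nabla^2\Phi)$. Hence for almost every solution the limit is second-order, and so lies in $\cO$.
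\end{proof}

Consider a connected graph on $N$ vertices with edge set $\cC$ and weights $\gamma_e>0$. For a symmetric matrix $B\in\R^{N\times N}$, write $B(\xi,\delta)=\sum_{i,k}B_{ik}\,\xi_i\cdot\delta_k$ and define
\begin{equation}\label{energy}
\Phi(\xi)=\frac13\sum_{e\in\cC}\gamma_e|\xi_e|^3-\frac12B(\xi,\xi),\qquad \xi\in\cX .
\end{equation}
Fix $\xi^*\in\cX$ with $\ell_e=|\xi_e^*|>0$ for all $e\in\cC$. Then
\[
A(\xi,\delta)=\sum_{e\in\cC}\gamma_e\ell_e\,\xi_e\cdot\delta_e
\]
is an inner product on $\cX$. Let $\mathcal L=\{F\xi^*:F\in\R^{d\times d}\}$, and let $\mathcal H$ be its $A$-orthogonal complement in $\cX$.

\begin{theorem}\label{thm:landscape}
Let $d\ge2$ be arbitrary, and suppose that
\begin{itemize}
\item[\rm(H1)] $A(\xi^*,\delta)=B(\xi^*,\delta)$ for all $\delta\in\cX$;
\item[\rm(H2)] $B(h,h)<\frac12A(h,h)$ for all nonzero $h\in\mathcal H$;
\item[\rm(H3)] the only symmetric matrix $P$ with $\xi_e^*\cdot P\xi_e^*=0$ for all $e\in\cC$ is $P=0$.
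\end{itemize}
Then $\Phi$ is benign with orbit $O(d)\xi^*$.
\end{theorem}

\begin{proof}
The function $\Phi$ is $C^2$, semialgebraic and invariant. It is coercive because the graph is connected. We have $A(M\xi,\delta)=A(\xi,M^\T\delta)$, and likewise for $B$. Thus $M\mathcal H\subset\mathcal H$ for every $M\in\R^{d\times d}$, and by (H1) the space $\mathcal L$ lies in the kernel of $A-B$.

Let $\xi$ be a second-order critical point. Put $\omega_e=\xi_e^*/\ell_e$ and write $\xi_e=\ell_ew_e\nu_e$, where $w_e\ge0$ and $|\nu_e|=1$. For a quantity $f$ indexed by the edges, let $\langle f\rangle=\sum_e\gamma_e\ell_e^3f_e$. Define
\[
S(\delta,\delta')=\sum_e\gamma_e|\xi_e|\,\delta_e\cdot\delta_e'-B(\delta,\delta').
\]
Criticality means $S(\xi,\cdot)=0$. Hence $S(M\xi,\cdot)=0$ for every $M$. The second-order condition reads
\begin{equation}\label{hess}
S(\delta,\delta)+\sum_e\gamma_e|\xi_e|(\nu_e\cdot\delta_e)^2\ge0,\qquad \delta\in\cX .
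\end{equation}
We will show that the number
\[
E=-S(\xi^*,\xi^*)=\langle1-w\rangle
\]
is zero.

Decompose $\xi=F\xi^*+h$ with $h\in\mathcal H$. Choose a matrix $K$ of operator norm one and a number $\sigma\ge0$ such that $KF=\sigma I$. If $F$ is invertible, take a positive multiple of $F^{-1}$. Otherwise take the orthogonal projection onto a line perpendicular to the range of $F$. Put
\[
\hat h=Kh=K\xi-\sigma\xi^*\in\mathcal H,\qquad \zeta_e=K\nu_e,\qquad \chi_e=\sigma\omega_e .
\]
Then $|\zeta_e|\le1$ and $\langle|w\zeta-\chi|^2\rangle=A(\hat h,\hat h)\le A(h,h)$.

\emph{Step 1: consequences of criticality.} From $S(\xi,\xi)=0$ we obtain
\[
\langle w^2-w^3\rangle=(A-B)(\xi,\xi)=(A-B)(h,h).
\]
Let $D=(1-w)^2(1+w)$, so that $1-w=D+w^2-w^3$. By (H2),
\begin{equation}\label{one}
E\ \ge\ \langle D\rangle+\tfrac12A(h,h)\ \ge\ \big\langle D+\tfrac12|w\zeta-\chi|^2\big\rangle\ \ge\ 0 .
\end{equation}
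Since $K\xi$ lies in the kernel of $S$, we also have $S(\hat h,\hat h)=-\sigma^2E$. Equivalently,
\begin{equation}\label{two}
\sigma^2E+\big\langle(w-\tfrac12)|w\zeta-\chi|^2\big\rangle=-G,\qquad G:=\tfrac12A(\hat h,\hat h)-B(\hat h,\hat h)\ge0 .
\end{equation}

\emph{Step 2: a consequence of the second-order condition.} For $1\le i<k\le d$, let $Y_{ik}$ be the skew-symmetric matrix with entry $1$ at $(i,k)$, entry $-1$ at $(k,i)$, and zeros elsewhere. Sum \eqref{hess} over the directions
\[
K^\T\xi^*-\sigma\xi\qquad\text{and}\qquad K^\T Y_{ik}\xi^*,\quad i<k .
\]
Every symmetric $P$ satisfies $P+\sum_{i<k}Y_{ik}^\T PY_{ik}=(\tr P)I$. Taking $P=KK^\T$, we see that the terms containing $S$ add up to $-\tr(KK^\T)E\le-E$. For the other terms, Lagrange's identity gives
\[
(\zeta\cdot\omega-\sigma w)^2+\sum_{i<k}(\zeta\cdot Y_{ik}\omega)^2=|\zeta-w\chi|^2 .
\]
Therefore
\begin{equation}\label{three}
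E\le\big\langle w|\zeta-w\chi|^2\big\rangle .
\end{equation}

\emph{Step 3: a sum of squares.} By \eqref{one}, \eqref{three} and $|\zeta|\le1$,
\[
\big\langle D|\zeta|^2+\tfrac12|w\zeta-\chi|^2-w|\zeta-w\chi|^2\big\rangle\le0 .
\]
By \eqref{two} and $E\ge\langle D\rangle$,
\[
\big\langle D|\chi|^2+(w-\tfrac12)|w\zeta-\chi|^2\big\rangle\le-G .
\]
Adding seven times the second inequality to the first gives $\langle\Theta\rangle\le-7G$, where
\begin{align*}
\Theta&=D\big(|\zeta|^2+7|\chi|^2\big)+(7w-3)|w\zeta-\chi|^2-w|\zeta-w\chi|^2\\
&=(2w-1)^2(2w+1)|\zeta|^2-6w(2w-1)\,\zeta\cdot\chi+(6w^3-7w^2+4)|\chi|^2 .
\end{align*}
Because $(2w+1)(6w^3-7w^2+4)-9w^2=4(3w+1)D$, we have on every edge
\[
(2w+1)\,\Theta=\big|(4w^2-1)\zeta-3w\chi\big|^2+4(3w+1)D|\chi|^2\ \ge\ 0 .
\]
Hence $G=0$, and (H2) gives $\hat h=0$.

If $\sigma>0$, then \eqref{two} gives $E=0$. If $\sigma=0$, then $\chi=0$ and $w\zeta=0$ on every edge, so \eqref{one} and \eqref{three} give $E=0$. In both cases \eqref{one} forces $h=0$ and $w\equiv1$. Thus $\xi=F\xi^*$ with $|F\xi_e^*|=|\xi_e^*|$ for all $e$, and (H3) yields $F^\T F=I$.

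\emph{Step 4: the Hessian on the orbit.} For $\delta=F\xi^*+h$ with $h\in\mathcal H$, the Hessian form at $\xi^*$ equals
\[
(A-B)(h,h)+\sum_e\gamma_e\ell_e(\omega_e\cdot\delta_e)^2\ge0 .
\]
By (H2) and (H3), it vanishes exactly when $h=0$ and $F$ is skew-symmetric. These are the tangent vectors of the orbit. The point $\xi^*$ is critical by (H1), and invariance completes the proof.
\end{proof}

\subsection{Topology design}

We first explain why the design of \cite{zhou} has to be changed. For odd $m$, its active players form a ring and use
\begin{equation}\label{old}
u_i^a=\alpha_1(x_c^p-x_i^a)+\alpha_2\sum_{k=i\pm1}\frac{x_i^a-x_k^a}{|x_i^a-x_k^a|^3}.
\end{equation}
The shape $\xi_i=x_i^a-x_c^a$ then evolves independently of the passive group. Identify $\R^2$ with $\mathbb C$.

\begin{proposition}\label{prop:spurious}
Let $\alpha_1,\alpha_2>0$, and let $k$ be an integer with $m/4<k<m/2$. Under \eqref{old}, the rotations of the shape
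\[
\xi_j=r\,e^{2\pi\mathrm i jk/m},\qquad r^3=\frac{\alpha_2}{2\alpha_1\sin(\pi k/m)},
\]
form a locally exponentially stable set of the shape dynamics.
\end{proposition}

The proof is in the appendix. The desired shape is $k=(m-1)/2$. For every odd $m\ge7$, the value $k=(m-3)/2$ gives a second attractor with a different radius. For $m=9$ it gathers the nine players at three points.

Our graphs have attracting edges $\cC$ and repelling edges $\cF$. The rule of attracting the nearest players and repelling the farthest ones comes from \cite{zhou}, where each group uses one of the two kinds. We use both kinds in each group.

\begin{assumption}\label{ass:graph}
For a group with pattern $v$, the set $\cF$ consists of the pairs of vertices at maximal distance. The set $\cC$ consists of the pairs at minimal distance, with weights $c_e=1$. For the square and the cube, the pairs in $\cF$ are also included in $\cC$, with $c_e=1/2$. The graph of the group is $\cC\cup\cF$.
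\end{assumption}

In the plane this graph has degree three for even $N$ and at most four for odd $N$.

Let $L_\cF$ be the Laplacian of $\cF$, and let $L_\cC$ be the Laplacian of $\cC$ with weights $c_e|v_e|$. By symmetry, $L_\cC v=\lambda v$ and $L_\cF v=\mu v$, where
\[
\lambda=\frac1N\sum_{e\in\cC}c_e|v_e|^3,\qquad
\mu=\begin{cases}2&\text{for centrally symmetric patterns},\\ 2+2\cos(\pi/N)&\text{for odd polygons},\\ 4&\text{for the tetrahedron}.\end{cases}
\]
In these three cases $\cF$ is a perfect matching, an odd cycle and a complete graph, respectively. So $\mu$ is always the largest eigenvalue of $L_\cF$. For polygons, $\lambda=8\sin^3(\pi/N)$ if $N\ne4$, and $\lambda=2+2\sqrt2$ if $N=4$.

\begin{lemma}\label{lem:pattern}
Under Assumption~\ref{ass:graph}, let $\gamma,\kappa>0$ and $\tau\in\R$ satisfy $b:=\kappa\mu+\tau>0$. For the square, the octahedron and the cube, assume also $\tau\le2\kappa$. Then
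\[
\Phi_{\gamma,\kappa,\tau}(\xi)=\frac\gamma3\sum_{e\in\cC}c_e|\xi_e|^3-\frac\kappa2\sum_{e\in\cF}|\xi_e|^2-\frac\tau2\|\xi\|^2
\]
is benign on $\cX$ with orbit $O(d)(rv)$, where $r=b/(\gamma\lambda)$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:landscape} with $\xi^*=rv$. The matrices of the two forms are $A=(b/\lambda)L_\cC$ and $B=\kappa L_\cF+\tau I$. Both map $v$ to $bv$, which is (H1).

Let $Z\subset\R^N$ be the orthogonal complement of the constants and of the $d$ coordinate vectors of $v$. It is invariant under $A$ and $B$, and (H2) says that $B<\frac12A$ on $Z$. Since $B\le bI$, this holds on any subspace where $L_\cC>2\lambda I$. We check the patterns in turn.
\begin{itemize}
\item For the triangle and the tetrahedron, $Z=\{0\}$.
\item For a polygon with $N\ge5$, the least eigenvalue of $L_\cC/\lambda$ on $Z$ is $\sin^2(2\pi/N)/\sin^2(\pi/N)=4\cos^2(\pi/N)>2$.
\item The nonzero Laplacian eigenvalues of the icosahedral graph begin with $5-\sqrt5$ (three times) and $6$. Those of the dodecahedral graph begin with $3-\sqrt5$ (three times) and $2$. The triple eigenvalue belongs to the coordinates of $v$, and both ratios exceed two.
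\item For the square, the octahedron and the cube, split $Z$ into vectors that are even or odd under the antipodal map. On even vectors, $B=\tau I\le\frac b2I$, so it suffices that $L_\cC>\lambda I$. For the octahedron the ratio is $3/2$. For the square and the cube the side length $\ell$ exceeds one, $\lambda=2\ell+2$, and $L_\cC=4\ell I$ on even vectors. Only the cube has odd vectors in $Z$, namely the multiples of the product of the three coordinates. Their eigenvalue is $6\ell+2>2\lambda$.
\end{itemize}

It remains to check (H3). In the plane, $\cC$ contains three pairwise nonparallel edges, which suffices. In standard coordinates, the tetrahedron and the octahedron have the edge directions $(1,\pm1,0)$, $(1,0,\pm1)$ and $(0,1,\pm1)$, and these force $P=0$. For the other three solids, $\cC$ contains edges along all three axes, so $P$ has zero diagonal. It also contains an edge with three nonzero coordinates together with all its sign changes, so the other entries vanish as well.
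\end{proof}

The passive group is also driven by a fleeing force $-\beta_1\nabla g$.

\begin{assumption}\label{ass:flee}
The function $g:\R^d\to\R$ is radial, semialgebraic and $C^2$, with bounded Hessian. Its radial derivative is denoted by $g'$.
\end{assumption}

The choice $g(y)=-|y|^2/2$ gives a linear force. Another choice, for any $\varepsilon>0$, is
\begin{equation}\label{soft}
g_\varepsilon(y)=\begin{cases}1/|y|,&|y|\ge\varepsilon,\\[2pt] \big(15-10|y|^2/\varepsilon^2+3|y|^4/\varepsilon^4\big)/(8\varepsilon),&|y|<\varepsilon .\end{cases}
\end{equation}
It gives the inverse-square force of \cite{zhou} outside the ball of radius $\varepsilon$.

For $y\in(\R^d)^n$, write $z=\frac1n\sum_jy_j$ and $\eta=\Pi y$. Using the passive graph, define
\begin{equation}\label{U}
U(y)=\Phi_{\beta_2,\beta_3,0}(\eta)+\frac{n\alpha_1}2|z|^2+\beta_1\sum_{j=1}^ng(y_j)+\text{const}.
\end{equation}
Subscripts $a$ and $p$ on $\lambda$ and $\mu$ indicate the group. Put $r_0=\beta_3\mu_p/(\beta_2\lambda_p)$.

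\begin{lemma}\label{lem:passive}
Let Assumptions~\ref{ass:graph} and \ref{ass:flee} hold, and fix $\alpha_1,\beta_2,\beta_3>0$. For all sufficiently small $\beta_1\ge0$, the function $U$ is benign with orbit $\cO_p=O(d)(r_pv^p)$. Here $r_p$ is the root of
\begin{equation}\label{rp}
\beta_2\lambda_pr^2-\beta_3\mu_pr+\beta_1g'(r)=0
\end{equation}
that tends to $r_0$ as $\beta_1\to0$. Normalize $U=0$ on $\cO_p$, and let $\rho(y)=\dist(y,\cO_p)$. There are $c,\rho_0>0$, independent of small $\beta_1$, such that
\begin{equation}\label{uniform}
U(y)\ge c\rho(y)^2\ \text{ for all }y,\qquad
\|\Pi\nabla U(\eta)\|\ge c\rho(\eta)\ \text{ for }\eta\in\cX\text{ with }\rho(\eta)\le\rho_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $U_0$ be the function with $\beta_1=0$. By Lemma~\ref{lem:pattern}, it is benign with radius $r_0$. The gradient $\nabla U(rv^p)$ equals $v^p$ times the left side of \eqref{rp}. For $\beta_1=0$ the root $r_0$ is simple, so it continues to a root $r_p$, and $\cO_p$ consists of critical points.

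Let $C_g$ bound the Hessian of $g$. Since $\nabla g(0)=0$, we have $|\nabla g(y_j)|\le C_g|y_j|$. Also $\|y\|^2=\|\eta\|^2+n|z|^2$. Hence, for $\beta_1C_g\le\alpha_1/2$, both $U(y)$ and $y\cdot\nabla U(y)$ exceed a fixed positive multiple of $\|y\|^2$ outside a fixed ball. So $U$ is coercive and its critical points are uniformly bounded.

The tangent space $\mathcal T$ of the orbit at $rv^p$ does not depend on $r>0$. The Hessian of $U$ is continuous in $(y,\beta_1)$. Therefore there are $c,\rho_0>0$ such that, for all small $\beta_1$,
\[
\delta\cdot\nabla^2U(y)\,\delta\ge2c\|\delta\|^2\qquad\text{whenever }\delta\perp\mathcal T\text{ and }\|y-r_pv^p\|\le\rho_0 .
\]
The Hessian at $r_pv^p$ annihilates $\mathcal T$ by invariance. So it is positive semi-definite with kernel $\mathcal T$.

Suppose $\rho(y)\le\rho_0$. After an orthogonal transformation, the point of $\cO_p$ nearest to $y$ is $r_pv^p$, and $\delta=y-r_pv^p$ is orthogonal to $\mathcal T$. Integration along the segment gives
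\[
\delta\cdot\nabla U(y)\ge2c\|\delta\|^2,\qquad U(y)\ge c\|\delta\|^2 .
\]
Thus there is no critical point with $0<\rho\le\rho_0$. If $y\in\cX$, then $\delta\in\cX$, and the second estimate in \eqref{uniform} follows.

Suppose there were second-order critical points with $\rho>\rho_0$ for a sequence $\beta_1\to0$. They would accumulate at a second-order critical point of $U_0$ outside its orbit, which is impossible. Hence $U$ is benign for small $\beta_1$.

We have proved the first estimate in \eqref{uniform} near $\cO_p$ and outside a fixed ball. On the rest of that ball, $U$ is uniformly close to $U_0$, which is bounded away from zero there. Decreasing $c$ completes the proof.
\end{proof}

\section{Game analysis}\label{sec4}

Let $\cC_i$ and $\cF_i$ be the sets of attracting and repelling neighbors of player $i$ in its own group. The strategies are
\begin{align}
u_i^{a*}&=\alpha_1(x_c^p-x_i^a)+\alpha_2\sum_{k\in\cF_i}(x_i^a-x_k^a)+\alpha_3\sum_{k\in\cC_i}c_{ik}|x_k^a-x_i^a|(x_k^a-x_i^a),\label{ua}\\
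u_j^{p*}&=-\beta_1\nabla g(x_j^p-x_c^a)+\beta_2\sum_{k\in\cC_j}c_{jk}|x_k^p-x_j^p|(x_k^p-x_j^p)+\beta_3\sum_{k\in\cF_j}(x_j^p-x_k^p).\label{up}
\end{align}
All six gains are positive. Each player can evaluate its strategy in its own orthonormal frame, of either handedness.

We use the variables
\[
\xi_i=x_i^a-x_c^a,\qquad y_j=x_j^p-x_c^a,\qquad z=x_c^p-x_c^a,\qquad \eta_j=x_j^p-x_c^p,
\]
which agree with the notation in \eqref{U}. Let $\Phi_a$ be the function $\Phi_{\alpha_3,\alpha_2,-\alpha_1}$ on the active graph. Normalize $\Phi_a$ and $U$ to have minimum zero.

As in \cite{lihu,zhou}, the running costs are derived from one value function for each group. We take
\begin{equation}\label{values}
V^a=\Phi_a(\xi)+\frac{m\alpha_1}2|z|^2+\frac mnU(\eta),\qquad V^p=U(y)-\frac{n\alpha_1}2|z|^2 .
\end{equation}
Differentiation gives $u_l^*=-\nabla_{x_l}V^s$ for each player $l$ of group $s\in\{a,p\}$. The last term of $V^a$ does not affect the strategies and serves to control the sign of the costs. For player $l$ of group $s$, put
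\begin{equation}\label{q}
q_l=2R^s-|u_l^*|^2,\qquad R^s=-\sum_{k=1}^{m+n}\nabla_{x_k}V^s\cdot u_k^* .
\end{equation}
The coupled Hamilton--Jacobi--Bellman (HJB) equations are
\begin{equation}\label{hjb}
\min_{u_l}\Big\{\tfrac12q_l+\tfrac12|u_l|^2+\nabla_{x_l}V^s\cdot u_l+\sum_{k\ne l}\nabla_{x_k}V^s\cdot u_k^*\Big\}=0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $d=2$ and $m,n\ge3$, or let $d=3$ and $m,n\in\{4,6,8,12,20\}$. Suppose that Assumptions~\ref{ass:graph} and \ref{ass:flee} hold and that $\mu_a\alpha_2>\alpha_1$. There is a constant $\beta_1^*>0$, depending only on $d,n,g,\alpha_1,\beta_2,\beta_3$, such that the following statements hold for $0<\beta_1<\beta_1^*$. The radii of $\cM$ are
\[
r_a=\frac{\mu_a\alpha_2-\alpha_1}{\lambda_a\alpha_3}
\]
and the root $r_p$ in Lemma~\ref{lem:passive}.
\begin{itemize}
\item[\rm(i)] Under \eqref{ua}--\eqref{up}, all solutions exist for $t\ge0$, and $\cM$ is locally exponentially stable. There is an open set $\Omega$ with null complement from which $x(t)$ converges exponentially to a point of $\cM$. For almost every initial state, no two players meet at any finite time.
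\item[\rm(ii)] The functions \eqref{values} solve \eqref{hjb} on the whole state space. For $x(0)\in\Omega$, the profile $u^*$ is a Nash equilibrium against convergent deviations, and each player of group $s$ has cost $V^s(x(0))$.
\item[\rm(iii)] For $x(0)$ in a neighborhood of $\cM$, the profile $u^*$ is a Nash equilibrium against all deviations.
\item[\rm(iv)] If $\Delta g>0$ on the sphere of radius $r_0$, then $V^a$, $V^p$ and all $q_l$ vanish on $\cM$ and are nonnegative near it. This applies to \eqref{soft} when $d=2$ and $\varepsilon<r_0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:pattern} and \ref{lem:passive}, $\Phi_a$ is benign with orbit $\cO_a=O(d)(r_av^a)$, and $U$ is benign with orbit $\cO_p$ for small $\beta_1$. We will decrease $\beta_1^*$ finitely many times. The letters $c$ and $C$ denote positive constants that depend only on $d,n,g,\alpha_1,\beta_2,\beta_3$.

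(i) The forces inside a group sum to zero. In the linear coordinates $(\xi,y,x_c^a)$, the closed loop is therefore
\begin{equation}\label{split}
\dot\xi=-\nabla\Phi_a(\xi),\qquad \dot y=-\nabla U(y),\qquad \dot x_c^a=\alpha_1z,
\end{equation}
and $\cM=\cO_a\times\cO_p\times\R^d$. Apply Lemma~\ref{lem:flow} to the first two equations, and let $\Omega$ be the product of the two basins with $\R^d$. Since $z=0$ on $\cO_p$, the variable $z$ decays exponentially along every solution in $\Omega$. Hence $x_c^a$ also converges exponentially.

The states in which two given players coincide form a subspace $\Sigma$ of codimension $d\ge2$. Let $\varphi_t$ be the closed-loop flow. The states that reach $\Sigma$ lie in the image of the $C^1$ map $(t,x)\mapsto\varphi_{-t}(x)$, defined on an open subset of $\R\times\Sigma$. This domain has smaller dimension than the state space, so the image is null.

(ii) The minimum in \eqref{hjb} is attained at $u_l^*$, and it is zero by \eqref{q}. For a deviation of player $l$ in group $s$, put
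\[
\tilde u=u_l-u_l^*(x),\qquad I_T=\int_0^T|\tilde u|^2dt .
\]
Then $\dot V^s=-R^s-u_l^*\cdot\tilde u$, so $\frac12(q_l+|u_l|^2)=-\dot V^s+\frac12|\tilde u|^2$. Integrating,
\begin{equation}\label{verify}
\frac12\int_0^T\big(q_l+|u_l|^2\big)dt=V^s(x(0))-V^s(x(T))+\frac12I_T .
\end{equation}
For a convergent deviation, $V^s(x(T))\to0$, and so $J_l=V^s(x(0))+\frac12I_\infty$. For $x(0)\in\Omega$, the choice $\tilde u=0$ is convergent and attains the minimum.

(iii) Write $\rho=\rho(\eta)$ and $\phi(y)=\frac1n\sum_j\nabla g(y_j)$. The map $\phi$ is globally Lipschitz and vanishes on $\cO_p$, so $|\phi(y)|\le C(\rho+|z|)$. With $\eta+tz=(\eta_j+tz)_j$, we have
\begin{equation}\label{expand}
U(y)=U(\eta)+\frac{n\alpha_1}2|z|^2+n\beta_1\int_0^1z\cdot\phi(\eta+tz)\,dt .
\end{equation}
The last term is at most $C\beta_1|z|(\rho+|z|)$ in absolute value. By \eqref{uniform}, for small $\beta_1$ this gives $2U(y)\ge U(\eta)+\frac{n\alpha_1}2|z|^2$ for all $y$. Consequently
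\[
V^a\le W^a:=\Phi_a(\xi)+\frac{2m}nU(y),\qquad V^p\le W^p:=U(y).
\]
Put $\mathcal D^a=\|\nabla\Phi_a(\xi)\|^2+\frac{2m}n\|\nabla U(y)\|^2$ and $\mathcal D^p=\|\nabla U(y)\|^2$.

If passive player $j$ deviates, then $\dot W^p=-\mathcal D^p+\nabla_jU\cdot\tilde u$. If active player $i$ deviates, then each $\dot y_j$ receives the extra term $-\tilde u/m$, and
\[
\dot W^a=-\mathcal D^a+\Big(\nabla_i\Phi_a-\frac2n\sum_j\nabla_jU\Big)\cdot\tilde u .
\]
By the Cauchy--Schwarz inequality, the vector in parentheses has squared norm at most $(1+2/m)\mathcal D^a\le\frac53\mathcal D^a$. In both cases Young's inequality gives
\begin{equation}\label{diss}
\dot W^s\le-\tfrac1{16}\mathcal D^s+\tfrac49|\tilde u|^2 .
\end{equation}

The functions $\Phi_a$ and $U$ are coercive and have no other critical points near their minimizing orbits. So there is $w_0>0$ such that, for both groups, $\mathcal D^s=0$ and $W^s<w_0$ imply $W^s=0$. Take $x(0)\in\Omega$ with $W^a(x(0)),W^p(x(0))<w_0/9$, and write $W_0=W^s(x(0))$. By \eqref{diss}, the right side of \eqref{verify} is at least
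\[
V^s(x(0))-W_0+\tfrac1{18}I_T .
\]
If $I_\infty\ge18W_0$, this proves $J_l\ge V^s(x(0))$.

Otherwise, \eqref{diss} shows that $W^s\le9W_0<w_0$ at all times, that $W^s$ converges, and that $\mathcal D^s$ is integrable. Choose times tending to infinity at which $\mathcal D^s\to0$. By coercivity, the arguments of $W^s$ converge along a subsequence, and at the limit $W^s=0$. Hence $W^s\to0$ and $\limsup V^s(x(T))\le0$. Now \eqref{verify} again gives $J_l\ge V^s(x(0))$.

(iv) On $\cM$ we have $u^*=0$ and $V^a=V^p=0$, so $q_l=0$ there. Clearly $V^a\ge0$. By \eqref{q}, it remains to show near $\cM$ that $V^p\ge0$ and $R^s\ge\frac12\|u^{s*}\|^2$, where $u^{s*}$ collects the strategies of group $s$.

Let $\Gamma=\Pi\nabla U(\eta)$. For $\rho\le\rho_0$, \eqref{uniform} and \eqref{split} give
\[
\|\Gamma\|\ge c\rho,\qquad \dot z=-\alpha_1z-\beta_1\phi(y),\qquad \|\dot\eta+\Gamma\|\le C\beta_1|z| .
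\]
Differentiating $V^a$ along the closed loop, we obtain for small $\beta_1$
\begin{align*}
R^a&\ge\|\nabla\Phi_a\|^2+m\Big(\alpha_1^2|z|^2+\frac1n\|\Gamma\|^2-C\beta_1|z|\big(|z|+\|\Gamma\|\big)\Big)\\
&\ge\tfrac12\big(\|\nabla\Phi_a\|^2+m\alpha_1^2|z|^2\big)=\tfrac12\|u^{a*}\|^2 .
\end{align*}

Every pattern satisfies $\frac1N\sum_jv_jv_j^\T=I/d$. Hence the average of the matrices $\nabla^2g(r_0v_j^p)$ is $(\Delta g/d)I$, which is positive definite by hypothesis. By continuity,
\[
z\cdot\phi(y)\ge c|z|^2-C|z|\rho
\]
whenever $\rho$, $|z|$ and $\beta_1$ are small. Then \eqref{uniform} and \eqref{expand} give
\[
V^p\ge c\rho^2+c\beta_1|z|^2-C\beta_1|z|\rho .
\]
Differentiating $V^p$ gives $R^p=\|u^{p*}\|^2+n\alpha_1\beta_1\,z\cdot\phi(y)$. Moreover, $\|u^{p*}\|^2\ge\|\dot\eta\|^2\ge\frac12\|\Gamma\|^2-C\beta_1^2|z|^2$. Therefore
\[
R^p-\tfrac12\|u^{p*}\|^2\ge c\rho^2+(c\beta_1-C\beta_1^2)|z|^2-C\beta_1|z|\rho .
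\]
Both quadratic forms in $(\rho,|z|)$ are nonnegative for small $\beta_1$.
\end{proof}

The constant $\beta_1^*$ comes from a compactness argument, and for \eqref{soft} it depends on $\varepsilon$. For a linear fleeing force, the condition for convergence is explicit and sharp.

\begin{corollary}\label{cor:linear}
Let Assumption~\ref{ass:graph} hold and let $g(y)=-|y|^2/2$. If the passive pattern is a square, an octahedron or a cube, assume $\beta_1\le2\beta_3$. Then almost every solution converges to a manifold $\cM$ with positive radii if and only if
\begin{equation}\label{sharp}
\beta_1<\alpha_1<\mu_a\alpha_2 .
\end{equation}
In that case statements {\rm(i)} and {\rm(ii)} of Theorem~\ref{thm:main} hold, with the same $r_a$ and with $r_p=(\beta_1+\mu_p\beta_3)/(\lambda_p\beta_2)$.
\end{corollary}

\begin{proof}
Up to a constant, $U=\Phi_{\beta_2,\beta_3,\beta_1}(\eta)+\frac n2(\alpha_1-\beta_1)|z|^2$. Under \eqref{sharp}, both $U$ and $\Phi_a$ are benign by Lemma~\ref{lem:pattern}. This is all that the proofs of (i) and (ii) require.

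Conversely, $\dot z=(\beta_1-\alpha_1)z$. If $\beta_1\ge\alpha_1$, centroids that start apart never approach each other. If $\alpha_1\ge\mu_a\alpha_2$, then $\frac12\frac{d}{dt}\|\xi\|^2\le-\alpha_3\sum_{e\in\cC}c_e|\xi_e|^3$, so $\xi\to0$.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:main}(ii), deviations are restricted because the running costs also vanish at the unstable equilibria. Discounting removes this restriction. Under the hypotheses of the theorem, fix $\theta>0$ and replace the integrand in \eqref{cost} by $e^{-\theta t}(q_l+2\theta V^s+|u_l|^2)$. The cost up to time $T$ is then
\[
V^s(x(0))-e^{-\theta T}V^s(x(T))+\frac12\int_0^Te^{-\theta t}|\tilde u|^2dt .
\]
By $V^s\le W^s$ and \eqref{diss}, this is at least $V^s(x(0))-e^{-\theta T}W^s(x(0))$. For $\tilde u=0$ it tends to $V^s(x(0))$, since $\xi$ and $y$ stay bounded. Thus $u^*$ is a Nash equilibrium of the discounted game against all deviations, from every initial state.
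\end{remark}

The containment criterion of \cite{zhou} now applies to almost every initial state.

\begin{corollary}\label{cor:contain}
Let $d=2$ and $x(0)\in\Omega$, in the setting of Theorem~\ref{thm:main} or of Corollary~\ref{cor:linear} with \eqref{sharp}. If $r_p<r_a\cos(\pi/m)$, then after a finite time all passive players remain in the convex hull of the active players. If $r_a<r_p\cos(\pi/n)$, the roles are reversed.
\end{corollary}

\begin{proof}
A regular $N$-gon of radius $r$ has inradius $r\cos(\pi/N)$. So the limit positions of the inner group lie in the interior of the outer limit polygon, and this property persists under small displacements.
\end{proof}

Neither $r_p$ nor $\beta_1^*$ depends on $\alpha_3$. Either outcome can therefore be selected by changing this gain alone.

\section{Numerical examples}\label{sec5}

The values below are computed from Corollary~\ref{cor:linear} and are not simulation results. Take $\alpha_1=\alpha_2=\beta_2=2$, $\beta_1=1$ and $\beta_3=1/2$. These gains satisfy the hypotheses of the corollary and \eqref{sharp} for every admissible $d$, $m$ and $n$.

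For $d=2$ and $m=n=6$, we have $r_a=2/\alpha_3$ and $r_p=1$. By Corollary~\ref{cor:contain}, $\alpha_3=1$ gives encirclement and $\alpha_3=4$ gives counter-encirclement, in both cases from almost every initial state.

For $d=2$, $m=12$ and $n=4$, we have $r_a\approx14.42/\alpha_3$ and $r_p\approx0.207$. The two graphs have $24$ edges in total, compared with $46$ in \cite{zhou}.

For $d=3$ and the same group sizes, the limit is an icosahedron of radius $r_a\approx0.688/\alpha_3$, concentric with a tetrahedron of radius $r_p\approx0.230$.

\section{Conclusion}\label{sec6}

We have constructed an intrinsic encirclement game whose Nash trajectories converge almost globally, on graphs of bounded degree and under gain conditions that do not involve the state. The main tool is a spectral gap criterion that excludes spurious minima of cubic edge energies. Two questions remain open. We do not know whether almost global convergence holds for the unsmoothed inverse-square fleeing force. We also have no explicit value of $\beta_1^*$ for nonlinear fleeing forces.

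\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:spurious}]
Under \eqref{old}, the shape follows the negative gradient flow on $\cX$ of
\[
\Psi(\xi)=\frac{\alpha_1}2\|\xi\|^2+\alpha_2\sum_j\frac1{|\xi_{j+1}-\xi_j|}.
\]
Put $s=\sin(\pi k/m)$ and $c=\cos(\pi k/m)$, so that $s>c>0$. All edges of the given shape have length $\ell=2rs$. The choice of $r$ means $\alpha_2/\ell^3=\alpha_1/(4s^2)$, which is the condition for a critical point.

Write a perturbation as $\delta_j=(a_j+\mathrm i b_j)e^{2\pi\mathrm i jk/m}$, and let $a_j^\pm=a_{j+1}\pm a_j$ and $b_j^\pm=b_{j+1}\pm b_j$. The components of $\delta_{j+1}-\delta_j$ along and across the edge are, up to sign,
\[
X_j=cb_j^-+sa_j^+,\qquad Y_j=ca_j^--sb_j^+ .
\]
The Hessian form $H$ of $\Psi$ therefore satisfies
\[
\frac{4s^2}{\alpha_1}H(\delta)=\sum_j\Big(s^2\big[(a_j^+)^2+(a_j^-)^2+(b_j^+)^2+(b_j^-)^2\big]+2X_j^2-Y_j^2\Big).
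\]
Replace $2X_j^2$ by the smaller term $X_j^2$. The mixed terms then sum to zero, because $b_j^-a_j^++a_j^-b_j^+=2(a_{j+1}b_{j+1}-a_jb_j)$. This leaves
\[
\frac{4s^2}{\alpha_1}H(\delta)\ge\sum_j\Big(2s^2(a_j^+)^2+(s^2-c^2)(a_j^-)^2+(b_j^-)^2\Big).
\]
The right side vanishes only if all $a_j$ are zero and all $b_j$ are equal, which is an infinitesimal rotation. The local argument in the proof of Lemma~\ref{lem:flow} now gives exponential stability.
\end{proof}

\end{document}
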